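# A Pointwise Proof of Privacy with Non-Private Pre-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) algorithms are often run on data that have been pre-processed in a data-dependent, non-private way. The main theorem of Hu, Sanyal and Schölkopf (2024) bounds the Rényi DP of such a pipeline. Its proof invokes the weak triangle inequality for Rényi divergence, whose proof in turn invokes Hölder's inequality. We give a self-contained proof that invokes neither. We write each of the two assumed privacy guarantees as a pointwise inequality between densities, substitute one into the other, and apply the two-term AM–GM inequality once. This single calculation covers arbitrary supports and the endpoint used for pure DP mechanisms. It also gives the minimum of the two stated bounds in place of their maximum.

## 1 Introduction

Imputation, deduplication and PCA transform each record by a rule fitted to the whole dataset. Replacing one record can therefore change every record that a subsequent private algorithm receives. Hu et al. (2024, Theorem 2) bound the resulting privacy loss in terms of how many records move, how far they move, and how the algorithm responds to small movements. Their guarantees for specific pipelines are instances of this meta-theorem.

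Their proof places a hybrid dataset between the two pre-processed datasets. For pure DP, this essentially finishes the argument: the output densities satisfy $p\le e^a r$ and $r\le e^b q$, so $p\le e^{a+b}q$. Rényi DP (RDP) is defined by an integral, and the two steps are instead joined by a separate result, the weak triangle inequality of Mironov (2017). This suggests a question:

> *Can the Rényi guarantee also be proved by substituting one density bound into another?*

We show that it can, once each density bound carries an extra factor, which we call a *witness*.

1. We restate the definition of Rényi divergence as a pointwise inequality with a witness (Lemma 1).
2. We prove the meta-theorem by substitution (Theorem 2). The witness for the pipeline is a mixture of the witnesses for the two steps.
3. We show that both remaining ingredients are needed. The theorem fails if its hypotheses omit the hybrid datasets (Proposition 3), and it implies the integrated form of our one AM–GM step (Proposition 4). The proof of Theorem 2 uses neither proposition.

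**Related Work.** The framework, the theorem and the hybrid datasets are due to Hu et al. (2024). The inequality between three divergences that our calculation establishes is Proposition 11 of Mironov (2017). Related inequalities give group privacy for concentrated DP (Dwork and Rothblum, 2016; Bun and Steinke, 2016). The later treatments by Steinke (2022) and by Liu and Zhang (2026, Lemma 3.3) use Hölder's inequality, as Mironov does. The simplest earlier proof of the meta-theorem that we know is the hybrid construction followed by this Hölder argument.

Witnesses also have precedents. Up to normalization, the smallest witness is the tilted density $p^\alpha q^{1-\alpha}$. This is the optimizer in Shayevitz's variational formula for Rényi divergence (see van Erven and Harremoës, 2014, Theorem 30; Anantharam, 2018). Our pointwise bound resembles the probability preservation inequality for events (Mironov, 2017, Proposition 10). Domination by a weighted geometric mean is also how Calderón (1964) defines products of function spaces. Our contribution is to use this form of the definition to reduce the privacy proof to a substitution.

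## 2 Preliminaries in Differential Privacy

We recall the setting of Hu et al. (2024). Earlier results are labelled by letters and those proved here by numbers.

### 2.1 Rényi DP and Smooth RDP

Distributions $P,Q,R$ have densities $p,q,r$ with respect to a common measure, such as $P+Q+R$. Inequalities between densities hold almost everywhere. We use the conventions $1/\infty=0$ and $0^0=1$.

**Definition 1 (Rényi divergence).** For $1<\alpha<\infty$,
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int_{\{q>0\}}p^\alpha q^{1-\alpha}$$
if $P\ll Q$, and $D_\alpha(P\|Q)=\infty$ otherwise. Also, $D_\infty(P\|Q)=\inf\{a:p\le e^aq\}$.

Records lie in a subset $\mathcal X$ of the Euclidean unit ball, and datasets are $n$-tuples. A deleted record is written $\emptyset$ and is at distance $1$ from every point of $\mathcal X$. Let $d_H$ be the Hamming distance and let $d_{12}(T,T')=\sum_i\|T_i-T_i'\|_2$.

**Definition 2 (RDP and Smooth RDP).** Let $\mathcal K$ be a collection of datasets. An algorithm $\mathcal A$ is *$\varepsilon$-RDP over $\mathcal K$* if, for all $\alpha>1$ and $T,T'\in\mathcal K$,
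$$d_H(T,T')\le1\ \Longrightarrow\ D_\alpha(\mathcal A(T)\|\mathcal A(T'))\le\varepsilon(\alpha).$$
It is *$\tilde\varepsilon$-SRDP over $\mathcal K$* if, for all such $\alpha,T,T'$ and all $\tau\ge0$,
$$d_{12}(T,T')\le\tau\ \Longrightarrow\ D_\alpha(\mathcal A(T)\|\mathcal A(T'))\le\tilde\varepsilon(\alpha,\tau).$$

We include the order $\alpha=\infty$. The functions $\varepsilon$ and $\tilde\varepsilon$ may equal $+\infty$ wherever no guarantee is available.

### 2.2 Pre-processing algorithms

A pre-processing algorithm $\pi$ assigns to each dataset $S$ a map $\pi_S:\mathcal X\to\mathcal X\cup\{\emptyset\}$, applied entrywise. The pipeline is $(\mathcal A\circ\pi)(S)=\mathcal A(\pi_S(S))$.

We write neighboring datasets as $S_1=(S,z_1)$ and $S_2=(S,z_2)$, displaying the differing entry last whatever its position. We abbreviate $\pi_{S_i}$ to $\pi_i$.

**Definition 3 (Sensitivity).** With suprema over neighboring datasets in a collection $\mathcal L$,
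$$\Delta_\infty=\sup d_H(\pi_1(S),\pi_2(S)),\qquad \Delta_2=\sup\max_{x\in S}\|\pi_1(x)-\pi_2(x)\|_2 .$$

Each neighboring pair in $\mathcal L$ gives four datasets $(\pi_i(S),\pi_j(z_j))$, with $i,j\in\{1,2\}$. Those with $i=j$ are the pre-processed datasets, and the other two are the *hybrids*. Let $\mathcal L^\pi$ be the collection of all datasets obtained in this way.

For $1<\alpha<\infty$ and $c\ge1$, set
$$\tau=\Delta_2\Delta_\infty,\qquad \kappa=\frac{c\alpha-1}{c(\alpha-1)},\qquad \gamma=\frac{c\alpha-1}{c-1},$$
with $\gamma=\infty$ when $c=1$, and define
$$B_1(c)=\kappa\,\tilde\varepsilon(c\alpha,\tau)+\varepsilon(\gamma),\qquad B_2(c)=\kappa\,\varepsilon(c\alpha)+\tilde\varepsilon(\gamma,\tau).$$

**Theorem A (Hu et al., 2024, Theorem 2).** *Let $\mathcal A$ be $\varepsilon$-RDP and $\tilde\varepsilon$-SRDP over $\mathcal L^\pi$. For all $c_1,c_2\ge1$, the pipeline $\mathcal A\circ\pi$ is RDP over $\mathcal L$ with parameter $\max\{B_1(c_1),B_2(c_2)\}$ at order $\alpha$.*

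The original statement writes its hypotheses "over $\mathcal L$", and its proof applies them to the members of $\mathcal L^\pi$. We have made that use explicit. The distinction is immaterial if the guarantees of $\mathcal A$ are unconditional or if $\mathcal L^\pi\subseteq\mathcal L$. In general, hypotheses on $\mathcal L$ alone would make the statement false (Section 4.1).

## 3 Main Results

We first put Rényi bounds in pointwise form, and then apply that form to pipelines.

### 3.1 Witnesses for Rényi bounds

**Definition 4 (Witness).** A *witness* is a measurable function $u$ with values in $[0,\infty)$ and $\int u\le1$.

**Lemma 1.** *Let $1<\alpha\le\infty$, $s=1-1/\alpha$ and $a\in\mathbb R$. Then $D_\alpha(P\|Q)\le a$ if and only if some witness $u$ satisfies*
$$p\le u^{1-s}(e^aq)^s. \tag{1}$$

The lemma involves no estimate: solving (1) for $u$ returns Definition 1 (Appendix A.1). At $s=1$ the witness drops out, and (1) is the condition for pure DP.

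### 3.2 Privacy of pipelines by substitution

**Theorem 2.** *Let $\mathcal A$ be $\varepsilon$-RDP and $\tilde\varepsilon$-SRDP over $\mathcal L^\pi$. For all neighboring $S_1,S_2\in\mathcal L$, all $1<\alpha<\infty$ and all $c_1,c_2\ge1$,*
$$D_\alpha\big((\mathcal A\circ\pi)(S_1)\,\big\|\,(\mathcal A\circ\pi)(S_2)\big)\le\min\{B_1(c_1),B_2(c_2)\}.$$
*In particular, Theorem A holds.*

*Proof sketch.* Pass from one pre-processed dataset to the other through a hybrid. One step moves the shared records by at most $\tau$ in total, and the other replaces one record. Each step therefore gives a bound of the form (1), with witnesses $u$ and $v$. Substitution gives
$$p\le u^{1-s}(e^ar)^s\le u^{1-s}v^{s-st}\,(e^{a/t+b}q)^{st}.$$
By AM–GM, a mixture of $u$ and $v$ is a witness for (1) with exponent $st$ and parameter $a/t+b$. The two hybrids give $B_1$ and $B_2$. Appendix A.2 contains the complete proof. ∎

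**Comparison with the analysis through Hölder's inequality.** After constructing the hybrid, the earlier proof, written out in full, has four steps.

1. It splits $p^\alpha q^{1-\alpha}$ into two factors by multiplying and dividing by $r^{\alpha-1/c}$. This exponent has to be found in advance.
2. It applies Hölder's inequality, which is proved by setting aside degenerate norms, normalizing both factors, applying AM–GM and integrating.
3. It identifies the two resulting integrals as divergences of new orders, takes logarithms and collects the coefficients.
4. It needs a separate argument for $c=1$. Hu et al. use this case for the Laplace and exponential mechanisms, while the lemma they quote assumes $c>1$ and equal supports.

Our proof keeps only the AM–GM inequality from step 2, together with the restated definition. It never divides by the hybrid's density and has no separate endpoint case. Nothing has to be guessed, because substitution produces the constants: the exponents $s$ and $t$ multiply, $\kappa$ equals $1/t$, and $1/c$ is the weight of the first witness.

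The earlier proof is already short, and both proofs rest on the same convexity. What we remove is the machinery around that step. The improvement from maximum to minimum could also be extracted from the earlier argument.

## 4 Limits of Further Simplification

Our proof has two ingredients, a hybrid dataset and one use of AM–GM. We show in what sense each is required. The proofs are in Appendix B.

### 4.1 The hybrid datasets

**Proposition 3.** *Theorem A becomes false if SRDP is assumed only over $\mathcal L$. This remains so when $\mathcal A$ is unconditionally RDP, the sensitivities are taken over all datasets, and $\pi_S(S)\in\mathcal L$ for every $S\in\mathcal L$.*

### 4.2 The convexity step

AM–GM serves only to show that a weighted geometric mean of two witnesses has integral at most $1$. This is Hölder's inequality in normalized form. On finite spaces, it can be recovered from the theorem.

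**Proposition 4.** *Theorem A for datasets of two bits implies, by specialization and a limit, that $\sum_i u_i^\theta v_i^{1-\theta}\le1$ for all probability vectors $u,v$ and all $\theta\in(0,1)$.*

Thus any proof of the meta-theorem is also a proof of Hölder's inequality for finite sums.

## 5 Conclusion

With Rényi bounds in pointwise form, the privacy of a pre-processed pipeline follows by the same substitution as for pure DP. The only additional step is to average two witnesses. Since that step does not depend on the distance between datasets, the proof also applies to other notions of sensitivity that admit a hybrid dataset.

## Appendix A: Proofs of the Main Results (Section 3)

This appendix is the entire proof of the meta-theorem. Its only outside ingredient is the concavity of the logarithm, in the form
$$x^\theta y^{1-\theta}\le\theta x+(1-\theta)y\qquad(x,y\ge0,\ 0\le\theta\le1).\tag{AM–GM}$$

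### A.1 Proof of Lemma 1

For $\alpha=\infty$, both conditions say that $p\le e^aq$.

For $\alpha<\infty$, both force $p=0$ on $\{q=0\}$, so assume this. Then (1) holds trivially on $\{q=0\}$. On $\{q>0\}$, raising it to the power $\alpha$ turns it into $u\ge p^\alpha(e^aq)^{1-\alpha}$. A witness with this property exists exactly when $\int_{\{q>0\}}p^\alpha(e^aq)^{1-\alpha}\le1$, that is, when $D_\alpha(P\|Q)\le a$. ∎

### A.2 Proof of Theorem 2

Fix $c\ge1$. Let $P,R,Q$ be the output distributions of $\mathcal A$ on
$$(\pi_1(S),\pi_1(z_1)),\qquad(\pi_2(S),\pi_1(z_1)),\qquad(\pi_2(S),\pi_2(z_2)),$$
respectively. The first two datasets differ in at most $\Delta_\infty$ entries, each by at most $\Delta_2$, so their $d_{12}$ distance is at most $\tau$. The last two differ in at most one entry. Hence
$$D_{c\alpha}(P\|R)\le a:=\tilde\varepsilon(c\alpha,\tau),\qquad D_\gamma(R\|Q)\le b:=\varepsilon(\gamma).$$
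We claim that $D_\alpha(P\|Q)\le\kappa a+b$, and may assume that $a$ and $b$ are finite.

Lemma 1 gives witnesses $u$ and $v$ for these two bounds, with exponents $s=1-1/(c\alpha)$ and $t=1-1/\gamma=1/\kappa$. Note that $st=1-1/\alpha$. The mixture $w=\frac1cu+(1-\frac1c)v$ is a witness, and
$$
\begin{aligned}
p&\overset{(i)}\le u^{1-s}(e^ar)^s
\overset{(ii)}\le u^{1-s}\big(e^a\,v^{1-t}(e^bq)^t\big)^s\\
&=\big(u^{1/c}v^{1-1/c}\big)^{1/\alpha}\big(e^{\kappa a+b}q\big)^{1-1/\alpha}
\overset{(iii)}\le w^{1/\alpha}\big(e^{\kappa a+b}q\big)^{1-1/\alpha}.
\end{aligned}
$$
Steps (i) and (ii) are the two witness bounds, and step (iii) is AM–GM. By Lemma 1, $D_\alpha(P\|Q)\le\kappa a+b=B_1(c)$.

Taking the other hybrid $(\pi_1(S),\pi_2(z_2))$ as the middle dataset exchanges the two steps. The same calculation then applies with $a=\varepsilon(c\alpha)$ and $b=\tilde\varepsilon(\gamma,\tau)$, and gives $D_\alpha(P\|Q)\le B_2(c)$. Since $c$ was arbitrary, the theorem follows. ∎

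**Remark.** The original statement nominally allows $\alpha=1$, although its definitions require $\alpha>1$. At that order $\kappa$ is infinite unless $c=1$, where it is $0/0$. If one reads this as $1$ and takes $D_1$ to be the Kullback–Leibler divergence, the bound still holds. Indeed, $r\le e^bq$ gives $\log(p/q)\le\log(p/r)+b$, which we integrate against $P$.

## Appendix B: Proofs for the Limits of Simplification (Section 4)

### B.1 Proof of Proposition 3

Take $\mathcal X=[0,1]$, $n=2$ and $\mathcal L=\{(0,0),(0,1),(\frac14,\frac12)\}$. Let $\pi_{(0,1)}(x)=(x+1)/4$, and let $\pi_S$ be the identity for every other $S$. Pre-processing sends $(0,1)$ to $(\frac14,\frac12)$ and fixes all other datasets, so it preserves $\mathcal L$. The sensitivities over all datasets are $\Delta_\infty=1$ and $\Delta_2=\frac12$.

Let $\mathcal A(x_1,x_2)$ release the two bits $\mathbf 1[x_i>0]$, each flipped independently with probability $1/(1+e)$. Changing one record changes each output probability by a factor of at most $e$. So $\varepsilon\equiv1$ is valid unconditionally.

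Distinct members of $\mathcal L$ are at $d_{12}$ distance at least $\frac34$. Over $\mathcal L$, we may therefore take $\tilde\varepsilon(\alpha,\tau)=0$ for $\tau<\frac34$ and $\tilde\varepsilon(\alpha,\tau)=2$ otherwise. These choices give $B_1(1)=B_2(1)=1$.

On the neighbors $(0,0)$ and $(0,1)$, however, the pipeline releases noisy copies of $00$ and $11$. Their divergence of order $2$ is
$$2\log\frac{e^2+e^{-1}}{1+e}=2\log(e-1+e^{-1})>2\log2>1.\qquad∎$$

### B.2 Proof of Proposition 4

By symmetry and continuity, we may assume that $\theta\in(\frac12,1)$ and that $u,v\in\mathbb R^m$ have positive entries. Set
$$c=1/\theta,\qquad s=c-1,\qquad\alpha=\frac1{1-s^2},\qquad\beta=\frac1{1-s}.$$
Then $c\alpha=\gamma=\beta$, $\kappa=1/s$ and $(\alpha-1)(\kappa+1)=\beta-1$.

For small $\delta>0$, define distributions $P,R,Q$ on $\{0,\dots,m\}$ by
$$q_i=\delta,\qquad r_i=v_i^{1-s}q_i^s,\qquad p_i=u_i^{1-s}r_i^s\qquad(1\le i\le m),$$
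with the remaining mass at $0$.

Take $\mathcal X=\{0,1\}$ and $\mathcal L=\mathcal X^2$. Let $\mathcal A(x_1,x_2)$ have distribution $P$, $R$ or $Q$ according as $x_1+x_2$ is $0$, $1$ or $2$. Let $\pi_S$ be the constant map whose value is the larger entry of $S$. Then $\tau=1$ and $d_{12}=d_H$. So we may take both $\varepsilon(\beta)$ and $\tilde\varepsilon(\beta,1)$ to be the largest of
$$D_\beta(P\|R),\quad D_\beta(R\|Q),\quad D_\beta(R\|P),\quad D_\beta(Q\|R).$$

The pipeline sends the neighbors $(0,0)$ and $(0,1)$ to $P$ and $Q$. Theorem A with $c_1=c_2=c$ gives $(\alpha-1)D_\alpha(P\|Q)\le(\beta-1)\varepsilon(\beta)$. Exponentiating, with all sums over $0\le i\le m$,
$$\sum p_i^\alpha q_i^{1-\alpha}\le\max\Big\{\sum p_i^\beta r_i^{1-\beta},\ \sum r_i^\beta q_i^{1-\beta},\ \sum r_i^\beta p_i^{1-\beta},\ \sum q_i^\beta r_i^{1-\beta}\Big\}.\tag{2}$$

Now let $\delta\to0$. In every sum, the term $i=0$ tends to $1$. For $i\ge1$,
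$$p_i^\alpha q_i^{1-\alpha}=u_i^\theta v_i^{1-\theta},\qquad p_i^\beta r_i^{1-\beta}=u_i,\qquad r_i^\beta q_i^{1-\beta}=v_i.$$
For small $\delta$ and $i\ge 1$ we also have $q_i\le r_i\le p_i$. The corresponding terms of the last two sums in (2) are therefore at most $r_i$ and $q_i$, which tend to $0$. In the limit, (2) becomes $1+\sum_{i=1}^m u_i^\theta v_i^{1-\theta}\le2$. ∎
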